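# Estimation Network Design with row-stochastic weights: an exact stability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Estimation Network Design (END), each component of the decision vector is averaged over its own subnetwork, with its own weight matrix. We ask what happens when these matrices are only row stochastic. With one common matrix the answer is classical: the local costs are reweighted, and stability is retained. With several matrices, we show that stability is decided by an imbalance $\delta\in[0,1)$, computed from the Perron vectors along the cycles of the interference graph. For every design, and for a class of methods that includes distributed gradient descent (DGD) and gradient tracking, the critical condition number is exactly $1/\delta^2$. Below it, all these methods are stable for small step sizes. Above it, they all diverge exponentially on a noiseless least-squares problem, whatever the step size, and convex costs can make gradient tracking follow any prescribed smooth dynamics. As a consequence, the Perron corrections used in the literature are necessary for stability, and essentially unique.

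## I. Introduction

In many estimation and control problems over networks, the cost of each agent involves only a few components of the optimization variable. Memory and communication can then be saved by letting a subset of the agents estimate each component [3]–[5]. Bianchi and Grammatico [1], [2] organize this idea in the END framework, and derive sparsity-aware versions of ADMM, AugDGM and Push-sum DGD.

The primal methods in [1] are carefully balanced. END AugDGM uses symmetric weights, and END Push-sum needs one auxiliary scalar per *copy*, where the standard method needs one per *agent*. Similarly, coupled diffusion [4] divides each block of the gradient by a Perron entry, and [6] runs one push-sum protocol per block. Yet the easiest weights to implement are merely row stochastic. They arise when an agent averages whatever it receives, and they are used without correction in node-specific diffusion LMS [7].

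For sparsity-unaware algorithms, row-stochastic weights are benign. The agents minimize a reweighted sum of their costs [8], [9], so problems with a common minimizer, such as consistent linear equations, are still solved exactly (see also [10]). It is thus natural to regard the corrections above as a way of removing a bias, and to ask: *does END also tolerate row-stochastic weights, or at least a single correction per agent?* To our knowledge, this question has not been studied.

*Contributions:* We answer the question for every interference graph and every fixed design, in terms of an imbalance $\delta$ that is computable in polynomial time (Section II) and of the condition number $\kappa$.

- (i) *The threshold is $\delta^2\kappa=1$.* Below it, every linear END method is stable for small steps, with an explicit bound on the bias. Above it, every such method can diverge, for all step sizes (Sections III-A and III-B).
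- (ii) *Above the threshold, the dynamics are arbitrary.* Any bounded smooth vector field can be reproduced with convex local costs and a strongly convex sum (Section III-C).
- (iii) *One correction per agent does not help.* We characterize all the gains that restore stability. Forests are the only interference graphs that never need them (Section III-D).

In Section IV we show that weight errors of 1% can destabilize a ring at $\kappa=101$. We also give an undirected design on which momentum, proximal steps and adaptive step sizes all fail, with $\kappa$ arbitrarily close to $1$.

Several ingredients have precedents. The condition $\delta=0$ is an analogue of Kolmogorov's reversibility criterion, and the formula for $\delta$ is a classical matrix-scaling argument [11]. Our stability proof treats the imbalance as a relative gradient error, as is done for adversarial errors in [12]. Our divergence proof uses the sign of a determinant, like Niederlinski's test [13]. Non-conservative behavior caused by local steps on nonconvex costs was observed in federated averaging [14], and universality results are known for competing species [15] and for games [16].

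### A. Background and notation

*1) Basic notation:* $\mathbf 1$ is a vector of ones, $\otimes$ is the Kronecker product, and $\mathrm{col}$ stacks vectors. For $y=\mathrm{col}((y_p)_p)$ and positive numbers $c=(c_p)_p$, we write $\langle y,y'\rangle_c=\sum_pc_p\langle y_p,y'_p\rangle$, with norm $\|\cdot\|_c$. The gradient with respect to $y_p$ is $\nabla_p$.

*2) Graph theory:* A primitive row-stochastic matrix $W$ has a unique Perron vector $\pi>0$ with $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$, and $W^\tau\to\mathbf 1\pi^\top$ geometrically. In a bipartite graph $(\mathcal P,\mathcal I,\mathcal E)$, a *cycle* is a sequence of distinct vertices $(p_1,i_1,\dots,p_m,i_m)$, $m\ge2$, such that $(p_j,i_j),(p_{j+1},i_j)\in\mathcal E$, with indices modulo $m$. A *forest* has no cycles.

## II. END with unbalanced weights

We use the setup of [1]. The agents $i\in\mathcal I$ wish to minimize $\sum_if_i(y)$, where $y=\mathrm{col}((y_p)_{p\in\mathcal P})$. The interference graph $\mathcal G^{\rm I}=(\mathcal P,\mathcal I,\mathcal E^{\rm I})$ lists the allowed dependencies: $f_i$ may depend on $y_p$ only if $(p,i)\in\mathcal E^{\rm I}$. Each $p$ has at least one neighbor in $\mathcal G^{\rm I}$.

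The component $y_p$ is estimated by the $N_p$ nodes of a design graph $\mathcal G^{\rm D}_p$, which include all these neighbors. The copy kept by agent $i$ is $\boldsymbol y_{i,p}$. We stack the copies as $\boldsymbol y_p=\mathrm{col}((\boldsymbol y_{i,p})_i)$ and $\boldsymbol y=\mathrm{col}((\boldsymbol y_p)_p)$, and set
$$\boldsymbol f(\boldsymbol y)=\textstyle\sum_if_i((\boldsymbol y_{i,p})_p),\qquad\mathcal C(y)=\mathrm{col}((\mathbf 1_{N_p}\otimes y_p)_p).$$
The weight matrix of $\mathcal G^{\rm D}_p$ is $W_p$, and $\mathbf W=\mathrm{diag}((W_p\otimes I)_p)$. In the *standard* design, all agents estimate all components with the same matrix.

### A. Linear END methods

To treat many algorithms at once, we describe them by their impulse response. We start from $\boldsymbol y^0=0$; any other consensual initialization amounts to translating the costs.

**Definition 1.** A *linear END method with weights* $\pi=(\pi_p)_p$ and step size $\gamma>0$ is an iteration
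$$\boldsymbol y_p^k=-\gamma\sum_{\tau=1}^k(K_{p,\tau}\otimes I)\nabla_{\boldsymbol y_p}\boldsymbol f(\boldsymbol y^{k-\tau}),\qquad p\in\mathcal P,\tag{1}$$
where $K_{p,\tau}\in\mathbb R^{N_p\times N_p}$ converges geometrically to $\mathbf 1\pi_p^\top$ as $\tau\to\infty$, and $\pi_{i,p}>0$ for all $(p,i)\in\mathcal E^{\rm I}$. The method is *exact* if $\sum_\tau K_{p,\tau}v=0$ whenever $\pi_p^\top v=0$. $\square$

**Example 1.** Let each $W_p$ be primitive and row stochastic, with Perron vector $\pi_p$. The auxiliary scalars of END Push-sum [1] then remain equal to $1$, and the algorithm reduces to END DGD:
$$\boldsymbol y^{k+1}=\mathbf W(\boldsymbol y^k-\gamma\nabla\boldsymbol f(\boldsymbol y^k)).\tag{2}$$
This is (1) with $K_{p,\tau}=W_p^\tau$. END AugDGM [1] reads
$$\boldsymbol y^{k+1}=\mathbf W(\boldsymbol y^k-\gamma\boldsymbol v^k),\qquad\boldsymbol v^{k+1}=\mathbf W(\boldsymbol v^k+\nabla\boldsymbol f(\boldsymbol y^{k+1})-\nabla\boldsymbol f(\boldsymbol y^k)),$$
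with $\boldsymbol v^0=\mathbf W\nabla\boldsymbol f(0)$. Unrolling gives $K_{p,\tau}=\tau W_p^{\tau+1}-(\tau-1)W_p^\tau$. The first $T$ terms sum to $TW_p^{T+1}$, so this method is exact. $\square$

For small $\gamma$, the copies in (1) are driven by the *mean field* $\dot y=-F(y)$, where
$$F_p(y)=\sum_{i:(p,i)\in\mathcal E^{\rm I}}\pi_{i,p}\nabla_pf_i(y).$$
In the standard design $\pi_{i,p}$ does not depend on $p$, and $F$ is a gradient. In general, $F$ is the pseudo-gradient of a game in which each component minimizes a different combination of the costs.

### B. Imbalance and conditioning

**Definition 2.** The *imbalance* of $\pi$ is the least $\delta\ge0$ for which there are positive numbers $(a_i)_{i\in\mathcal I}$ and $(c_p)_{p\in\mathcal P}$ with
$$|c_p\pi_{i,p}-a_i|\le\delta a_i\qquad\forall(p,i)\in\mathcal E^{\rm I}.\tag{3}$$

**Lemma 1.** The least value is attained, and $\delta=\tanh(h/2)$, where
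$$h=\max_{\text{cycles of }\mathcal G^{\rm I}}\ \frac1m\sum_{j=1}^m\log\frac{\pi_{i_j,p_{j+1}}}{\pi_{i_j,p_j}}\tag{4}$$
and $h=0$ for a forest. For any $(a,c)$ satisfying (3), on any maximizing cycle,
$$c_{p_j}\pi_{i_j,p_j}=(1-\delta)a_{i_j},\qquad c_{p_{j+1}}\pi_{i_j,p_{j+1}}=(1+\delta)a_{i_j}.\tag{5}$$

All proofs are in the appendix. Since (4) is a maximum cycle mean, it is computed in polynomial time by Karp's algorithm [17].

From now on we fix any $(a,c)$ satisfying (3), and let $f_a=\sum_ia_if_i$. In the standard design, $\delta=0$ and we can take for $f_a$ the usual Perron-weighted cost. In both applications of Section IV, $a=\mathbf 1$.

**Standing Assumption 1.** Each $f_i$ is convex and differentiable, and there are constants $L_{i,p}\ge0$ such that
$$f_i(y+u)\le f_i(y)+\langle\nabla f_i(y),u\rangle+\tfrac12\textstyle\sum_pL_{i,p}\|u_p\|^2\qquad\forall y,u.$$
Moreover, $\Lambda_p:=\sum_ia_iL_{i,p}>0$ for all $p$, and $f_a-\frac1{2\kappa}\|\cdot\|_\Lambda^2$ is convex for some $\kappa\ge1$. $\square$

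We then say that the problem has *condition number at most* $\kappa$. Indeed, $f_a$ is $1$-smooth and $1/\kappa$-strongly convex in the norm $\|\cdot\|_\Lambda$, which is of the type customary for partially separable costs [18]. The local costs need not be strongly convex. A problem is *consistent* if the $f_i$ have a common minimizer.

## III. The stability threshold

### A. Convergence below the threshold

Let $y_a$ be the minimizer of $f_a$, and let $\zeta^2=\sum_p\Lambda_p^{-1}\big(\sum_ia_i\|\nabla_pf_i(y_a)\|\big)^2$.

**Theorem 1.** Let $\delta^2\kappa<1$. Then $F$ has a unique zero $y^\circ$, and
$$\|y^\circ-y_a\|_\Lambda\le\frac{\delta\kappa\,\zeta}{1-\delta\sqrt\kappa}.\tag{6}$$
For every linear END method with weights $\pi$, there are $C,\nu,\bar\gamma>0$ and $\beta\ge0$ such that, for all $\gamma\in(0,\bar\gamma)$ and all $k$,
$$\|\boldsymbol y^k-\mathcal C(y^\circ)\|\le C(1-\nu\gamma)^k+C\gamma\beta .$$
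Here $\beta=0$ if the method is exact or the problem is consistent. In the latter case, $y^\circ$ is the common minimizer. $\square$

For $\delta=0$ there is no restriction on $\kappa$, and we recover the known behavior of the standard design.

### B. Divergence above the threshold

The condition in Theorem 1 cannot be relaxed for any design or any linear method.

**Theorem 2.** Let $\delta^2\kappa\ge1$. There is a family of consistent least-squares problems with scalar components and condition number at most $\kappa$, parametrized by their solution $\bar y$, with the following property. For every linear END method with weights $\pi$, every $\gamma>0$, and all $\bar y$ outside a hyperplane (which may depend on the method and on $\gamma$):

- (i) $\boldsymbol y^k$ does not converge to $\mathcal C(\bar y)$;
- (ii) if $\delta^2\kappa>1$, then $\limsup_k\|\boldsymbol y^k\|^{1/k}>1$.

The same family has this property for all methods with weights $(u_iv_p\pi_{i,p})$, where $u_i,v_p>0$ are arbitrary. $\square$

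The last statement covers step sizes tuned per agent and per component. Vanishing step sizes, as used for Push-sum in [1], are no remedy either.

**Proposition 1.** In the setting of Example 1, let $\delta^2\kappa>1$ and take the problem of Theorem 2 with $\bar y=-\mathbf 1$. Run (2) with steps $\gamma^k\in(0,\min_ia_i/4)$ such that $\gamma^k\to0$ and $\sum_k\gamma^k=\infty$. Then $\|\boldsymbol y^k\|\to\infty$. $\square$

### C. Arbitrary dynamics above the threshold

One might still hope that convexity forces bounded trajectories to converge. This fails as soon as the threshold is crossed.

**Theorem 3.** Let $\delta^2\kappa>1$, and let $p_1,\dots,p_m$ be the components on a maximizing cycle. Let $X:\mathbb R^n\to\mathbb R^n$ be a bounded $C^2$ vector field with bounded first and second derivatives. There are $\varepsilon>0$ and a problem with components in $\mathbb R^n$ and condition number at most $\kappa$ such that:

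- (i) The subspace $\mathcal D=\{y:y_{p_1}=\dots=y_{p_m},\ y_p=0\text{ for all other }p\}$ is invariant and globally exponentially attracting for the mean field. On $\mathcal D$, the common value $\xi$ obeys $\dot\xi=\varepsilon X(\xi)$.
- (ii) For every exact linear END method with weights $\pi$, there are $C,\bar\gamma>0$ such that, for each $\gamma\in(0,\bar\gamma)$, some sequence $(\xi^k)$ with $\xi^0=0$ satisfies
$$\|\boldsymbol y^k_{i,p_j}-\xi^k\|\le C\gamma,\qquad\|\xi^{k+1}-\xi^k-\gamma\varepsilon X(\xi^k)\|\le C\gamma^2$$
for all $k$ and all copies of $y_{p_1},\dots,y_{p_m}$.

If $X$ has a zero, the problem can be chosen consistent. $\square$

Thus END AugDGM becomes a first-order integrator for $X$, with constants that are uniform in time. In particular, the mean field of a consistent convex problem can have spurious stable equilibria, limit cycles or a Lorenz attractor.

### D. Which corrections work

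Call a linear END method *safe* if, on every consistent problem satisfying Standing Assumption 1, it converges to the solution for all sufficiently small $\gamma$.

**Corollary 1.**

- (i) A linear END method is safe if and only if $\prod_j\pi_{i_j,p_j}=\prod_j\pi_{i_j,p_{j+1}}$ on every cycle of $\mathcal G^{\rm I}$.
- (ii) Multiplying each $\nabla_pf_i$ by a gain $\Gamma_{i,p}>0$ yields a safe method if and only if $\Gamma_{i,p}=u_iv_p/\pi_{i,p}$ on $\mathcal E^{\rm I}$, for some $u_i,v_p>0$.
- (iii) Fix strongly connected design graphs with self-loops. The methods in Example 1 are safe for all row-stochastic weights on these graphs if and only if $\mathcal G^{\rm I}$ is a forest. $\square$

Hence the scaling of [4] is the only possible one, up to agent-wise and component-wise factors. It is needed even on consistent problems, where there is no bias to remove.

## IV. Illustrative applications

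*1) Inexact weights on a ring:* We first determine how accurately doubly stochastic weights must be implemented. The next bound is the entrywise perturbation estimate for Markov chains [19], expressed in terms of $\delta$.

**Proposition 2.** Let $N_p\le n$ for all $p$. Suppose that the off-diagonal entries of each row-stochastic $W_p$ are within factors $\mathrm e^{\pm\rho}$ of those of an irreducible doubly stochastic matrix. Then (3) holds with $a=\mathbf 1$ and with $\tanh((n-1)\rho)$ in place of $\delta$. $\square$

The proof of Theorem 1 uses only (3), and not the minimality of $\delta$. Stability is therefore guaranteed for $\kappa<\coth^2((n-1)\rho)$.

This bound is attained. Place $m\ge3$ sensors on a ring, $n-1$ hops apart, and let each pair of consecutive sensors share one component. The memory-minimal design graph of that component is the arc between them. Let each node give weight $\mathrm e^{\rho}/4$ to its clockwise neighbor in the arc, $\mathrm e^{-\rho}/4$ to its counterclockwise neighbor in the arc, and the rest to itself, where $\rho\le1/2$. By detailed balance, the Perron entries at the two ends of an arc have ratio $\mathrm e^{2(n-1)\rho}$. Then (4) gives $\delta=\tanh((n-1)\rho)$.

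For ten hops and $\rho=0.01$, the threshold is about $100.7$. The same rule applied to the whole ring gives a circulant, hence doubly stochastic, matrix. So the standard algorithm is unaffected, while its END version diverges.

These matrices are also the expected weights under packet loss. Take symmetric nominal weights $\mathrm e^\rho/4$, and suppose that messages in one direction are lost independently with probability $1-\mathrm e^{-2\rho}$ and replaced by the receiver's own value. For quadratic costs, the expected DGD iterate obeys (2) with the expected matrices. In the ten-hop example, a loss rate of about 2% thus causes divergence in mean at $\kappa=101$.

*2) Partitioned problems:* Let the communication graph be undirected and $d$-regular, with $d\ge2$. Agent $i$ owns a scalar $y_i$, and its cost depends on $y_i$ and on the variables of its neighbors $j\sim i$. The design graph of $y_p$ is the star centered at $p$. Each node keeps weight $1/2$ and splits the rest equally among its neighbors in the star.

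The Perron entries are $1/2$ at the center and $1/(2d)$ at the leaves. Hence (3) holds with $a=\mathbf 1$, $c_p=4d/(d+1)$ and $\delta=(d-1)/(d+1)$. This value is minimal, because two adjacent agents and their variables form a cycle of mean $\log d$. Consider
$$f_i(y)=\tfrac12\textstyle\sum_{j\sim i}(y_i-dy_j+d-1)^2,$$
with common minimizer $\mathbf 1$. Since $(u-dv)^2\le(d+1)(u^2+dv^2)$, we can take $L_{i,p}=d(d+1)$ on $\mathcal E^{\rm I}$, so $\Lambda_p=d(d+1)^2$. By the triangle inequality, $\sum_i\sum_{j\sim i}(u_i-du_j)^2\ge d(d-1)^2\|u\|^2$. The condition number is therefore at most $(d+1)^2/(d-1)^2=1/\delta^2$, which tends to $1$ as $d$ grows.

Let $\boldsymbol s$ equal $1$ on the owners' copies and $-1$ on all other copies. Then
$$\mathbf W\boldsymbol s=0,\qquad\nabla\boldsymbol f(\alpha\boldsymbol s)=d\big((d+1)\alpha+d-1\big)\boldsymbol s\quad\forall\alpha\in\mathbb R.$$
The line $\mathbb R\boldsymbol s$ is thus invariant under $\mathbf W$, under $\nabla\boldsymbol f$, and under the proximal maps of $\boldsymbol f$. Any algorithm that starts from $0$ and uses only these operations and linear combinations stays on this line, even with unlimited memory and adaptively chosen scalar coefficients. At every iteration, each component then has a copy whose error is at least $1$. For this design, $1/\delta^2$ is the threshold for this much larger class of algorithms too.

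## V. Conclusion

Sparsity-aware algorithms do not inherit the tolerance of standard algorithms to row-stochastic weights. Their stability margin is set by the cycles of the interference graph: small steps succeed on all problems with $\kappa<1/\delta^2$, while beyond this value divergence and arbitrary dynamics occur. The imbalance is cheap to evaluate, and can be included among the specifications of an END design.

Our threshold concerns fixed weights. Its counterpart for arbitrarily switching row-stochastic weights remains open.

## Appendix

### A. Proof of Lemma 1

For $\delta\in[0,1)$, (3) is the system of difference constraints
$$\log a_i-\log c_p\le\log\frac{\pi_{i,p}}{1-\delta},\qquad\log c_p-\log a_i\le\log\frac{1+\delta}{\pi_{i,p}}.$$
View the right-hand sides as the lengths of arcs $p\to i$ and $i\to p$. Such a system is feasible if and only if no directed cycle has negative length.

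Let $\ell=\log\frac{1+\delta}{1-\delta}\ge0$. A directed cycle with two arcs has length $\ell$. Any other one is a cycle of $\mathcal G^{\rm I}$, and has length $m\ell-\sum_j\log(\pi_{i_j,p_{j+1}}/\pi_{i_j,p_j})$. Feasibility is therefore equivalent to $\ell\ge h$, that is, to $\delta\ge\tanh(h/2)$. Note that $h\ge0$, because cycles can be reversed.

For $\ell=h$, a maximizing cycle has length zero. All its constraints are then tight, which is (5). $\blacksquare$

### B. Proof of Theorem 1

We begin with a decomposition that is also used in the later proofs. Let
$$\boldsymbol g^k=\nabla\boldsymbol f(\boldsymbol y^k),\qquad(\Pi\boldsymbol g)_p=\textstyle\sum_i\pi_{i,p}\boldsymbol g_{i,p},\qquad E_\tau=\mathrm{diag}\big(((K_{p,\tau}-\mathbf 1\pi_p^\top)\otimes I)_p\big),$$
and $\bar E=\sum_{\tau\ge1}E_\tau$. We have $\|E_\tau\|\le C\sigma^\tau$ for some $\sigma\in(0,1)$. Throughout, $C$ denotes constants independent of $k$ and $\gamma$. By (1), with $x^0=0$,
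$$\boldsymbol y^k=\mathcal C(x^k)+\boldsymbol e^k,\qquad x^{k+1}=x^k-\gamma\Pi\boldsymbol g^k,\qquad\boldsymbol e^k=-\gamma\sum_{\tau=1}^kE_\tau\boldsymbol g^{k-\tau}.\tag{7}$$
Since $F(x)=\Pi\nabla\boldsymbol f(\mathcal C(x))$ and $\nabla\boldsymbol f$ is Lipschitz,
$$\|\Pi\boldsymbol g^k-F(x^k)\|\le C\|\boldsymbol e^k\|.\tag{8}$$

*Monotonicity.* Given $y,y'$, let $u=y-y'$, $\Delta_{i,p}=\nabla_pf_i(y)-\nabla_pf_i(y')$ and $S=\sum_{i,p}a_i\langle\Delta_{i,p},u_p\rangle$. Strong convexity gives $S\ge\|u\|_\Lambda^2/\kappa$. Cocoercivity of the gradient of a smooth convex function gives
$$\textstyle\sum_p\|\Delta_{i,p}\|^2/L_{i,p}\le\sum_p\langle\Delta_{i,p},u_p\rangle .$$
Terms with $L_{i,p}=0$ have $\Delta_{i,p}=0$ and are omitted; to see this, add $\eta$ to all the constants and let $\eta\downarrow0$. By Cauchy–Schwarz,
$$\textstyle\sum_{i,p}a_i\|\Delta_{i,p}\|\|u_p\|\le\sqrt S\,\|u\|_\Lambda\le\sqrt\kappa\,S.$$
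Together with (3), this yields
$$\langle F(y)-F(y'),u\rangle_c\ge(1-\delta\sqrt\kappa)S\ge\frac{1-\delta\sqrt\kappa}{\kappa}\|u\|_\Lambda^2.\tag{9}$$
So $F$ is strongly monotone and Lipschitz. It has a unique zero $y^\circ$, and there is $\nu>0$ such that $x\mapsto x-\gamma F(x)$ is $(1-2\nu\gamma)$-Lipschitz in $\|\cdot\|_c$ for all small $\gamma$.

*Bias.* Take $u=y_a-y^\circ$. Since $\nabla f_a(y_a)=0$,
$$\langle F(y_a),u\rangle_c=\sum_{(p,i)\in\mathcal E^{\rm I}}(c_p\pi_{i,p}-a_i)\langle\nabla_pf_i(y_a),u_p\rangle\le\delta\zeta\|u\|_\Lambda .$$
Combining this with (9) proves (6).

*Convergence.* Let $\boldsymbol g^\circ=\nabla\boldsymbol f(\mathcal C(y^\circ))$ and $\beta=\|\bar E\boldsymbol g^\circ\|$. As $\Pi\boldsymbol g^\circ=0$, we have $\beta=0$ for exact methods. For consistent problems the common minimizer is a zero of $F$, so it equals $y^\circ$ and $\boldsymbol g^\circ=0$.

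Set $\alpha_k=\|x^k-y^\circ\|_c$ and $\epsilon_k=\|\boldsymbol e^k\|$. By (7) and (8), for a fixed $C\ge\nu$,
$$\alpha_{k+1}\le(1-2\nu\gamma)\alpha_k+C\gamma\epsilon_k,$$
$$\epsilon_k\le\gamma\beta+C\gamma\sigma^k+C\gamma\sum_{\tau=1}^k\sigma^\tau(\alpha_{k-\tau}+\epsilon_{k-\tau}).$$
Let $\lambda=1-\nu\gamma$, and take $\gamma\le1$ so small that $\lambda\ge\sqrt\sigma$ and $4C^2\gamma\le\nu(1-\sqrt\sigma)$. Define
$$b_k=\max\{\alpha_0,2C^2/\nu\}\lambda^k+2C\gamma\beta/\nu.$$
We claim that $\alpha_k\le b_k$ and $\epsilon_k\le\nu b_k/C$. This holds for $k=0$. Suppose it holds for all indices below $k$. Then $\alpha_k\le\lambda b_{k-1}\le b_k$. Using $b_{k-\tau}\le\lambda^{-\tau}b_k$, we also get
$$\epsilon_k\le\frac{\nu}{2C}b_k+\frac{2C\gamma}{1-\sqrt\sigma}b_k\le\frac\nu Cb_k .$$
The claim and (7) conclude the proof. $\blacksquare$

### C. Proof of Theorem 2

*The problem.* Fix a maximizing cycle. Let $\theta=\kappa^{-1/2}\le\delta$, $s=1+\theta$ and $t=1-\theta$. Give agent $i_j$ the cost
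$$\frac1{2a_{i_j}}\big(s(y_{p_j}-\bar y_{p_j})-t(y_{p_{j+1}}-\bar y_{p_{j+1}})\big)^2 .$$
For each $p$ outside the cycle, add $\frac12(y_p-\bar y_p)^2$ to the cost of one neighbor of $p$. There are no other terms. The components outside the cycle are decoupled and have condition number $1$, so we restrict all vectors to the components on the cycle.

Let $Z$ be the cyclic shift $(Zx)_j=x_{j+1}$, and let $B=sI-tZ$. The Hessian of $f_a$ is $B^\top B\succeq(s-t)^2I=4\theta^2I$. Since $(su-tv)^2\le2su^2+2tv^2$, we can take $a_{i_j}L_{i_j,p_j}=2s$ and $a_{i_j}L_{i_j,p_{j+1}}=2t$. Then $\Lambda_{p_j}=4$, and the condition number is at most $\theta^{-2}=\kappa$.

*The residuals.* Let $(\mathbf B\boldsymbol y)_j=s\boldsymbol y_{i_j,p_j}-t\boldsymbol y_{i_j,p_{j+1}}$, $A=\mathrm{diag}((a_{i_j})_j)$ and $r^k=\mathbf B\boldsymbol y^k-B\bar y$. Then $\boldsymbol g^k=\mathbf B^\top A^{-1}r^k$. By (5),
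$$M:=\Pi\mathbf B^\top A^{-1}=\mathrm{diag}((c_{p_j})_j)^{-1}\big(s(1-\delta)I-t(1+\delta)Z^\top\big).\tag{10}$$
Recall that $\det(\alpha I-\alpha'Z)=\alpha^m-(\alpha')^m$. Thus $\det B>0$, and $\det M$ has the sign of $s(1-\delta)-t(1+\delta)=2(\theta-\delta)$. Passing to the weights $(u_iv_p\pi_{i,p})$ multiplies $M$ on both sides by positive diagonal matrices. This preserves the sign of $\det M$, which is all that we use below.

*Case $\theta=\delta$.* By (7), $x^k$ stays in the proper subspace $\mathrm{range}(M)$. If $\boldsymbol y^k\to\mathcal C(\bar y)$, then $\boldsymbol g^k\to0$, so $\boldsymbol e^k\to0$ and $x^k\to\bar y$. This forces $\bar y\in\mathrm{range}(M)$.

*Case $\theta<\delta$.* By (7),
$$r^k=-B\bar y-\gamma\sum_{\tau=1}^kG_\tau r^{k-\tau},\qquad G_\tau=BM+\mathbf BE_\tau\mathbf B^\top A^{-1}.\tag{11}$$
For $z\in[0,1)$, let $G(z)=\sum_{\tau\ge1}z^\tau G_\tau=\frac z{1-z}BM+O(1)$. The continuous function $(1-z)^m\det(I+\gamma G(z))$ equals $1$ at $z=0$, and tends to $\gamma^m\det(BM)<0$ as $z\uparrow1$. Hence there are $z_0\in(0,1)$ and $q\ne0$, independent of $\bar y$, such that $q^\top(I+\gamma G(z_0))=0$.

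If $\limsup_k\|\boldsymbol y^k\|^{1/k}\le1$, then $R=\sum_kz_0^kr^k$ converges absolutely, and (11) gives
$$(I+\gamma G(z_0))R=-B\bar y/(1-z_0).$$
Therefore $q^\top B\bar y=0$. Since $B$ is invertible, this confines $\bar y$ to a hyperplane. $\blacksquare$

### D. Proof of Proposition 1

We keep the notation of Appendix C. The error $\boldsymbol u^k=\boldsymbol y^k-\mathcal C(\bar y)$ obeys
$$\boldsymbol u^{k+1}=\mathbf W(I-\gamma^k\mathbf B^\top A^{-1}\mathbf B)\boldsymbol u^k,\qquad\boldsymbol u^0=\mathbf 1.$$
The matrix in parentheses is nonnegative with positive diagonal, so $\boldsymbol u^k>0$. Hence $V^k=\sum_{i,p}c_p\pi_{i,p}\boldsymbol u^k_{i,p}$ is comparable to $\|\boldsymbol u^k\|$. By (10),
$$V^{k+1}=V^k+2(\delta-\theta)\gamma^k\mathbf 1^\top\mathbf B\boldsymbol u^k .$$
In particular $V^{k+1}/V^k\to1$, and $\boldsymbol u^k=\mathbf W^\tau\boldsymbol u^{k-\tau}+o(V^k)$ for each fixed $\tau$. Taking $\tau$ arbitrarily large gives $\boldsymbol u^k=\mathcal C(\Pi\boldsymbol u^k)+o(V^k)$. Thus, for some $\nu>0$ and all large $k$,
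$$\mathbf 1^\top\mathbf B\boldsymbol u^k=2\theta\,\mathbf 1^\top\Pi\boldsymbol u^k+o(V^k)\ge\nu V^k.$$
Since $\sum_k\gamma^k=\infty$, we conclude that $V^k\to\infty$. $\blacksquare$

### E. Proof of Theorem 3

*The problem.* Now let $s=1+\delta$ and $t=1-\delta$. For $u,v\in\mathbb R^n$, with $\tanh$ acting entrywise, define
$$\varphi(u,v)=\tfrac12\|su-tv\|^2+\tfrac\eta2\|u-v\|^2,\qquad\psi(u,v)=\langle\tanh(u-v),X(u)\rangle .$$
Let $\omega\in\mathbb R^m$ solve $t\omega_j-s\omega_{j-1}=-c_{p_j}$ for all $j$. This system is nonsingular because $s>t>0$. Let $\xi^\star$ be a zero of $X$ if there is one, and $\xi^\star=0$ otherwise. Give agent $i_j$ the cost
$$a_{i_j}^{-1}\big[\varphi(y_{p_j}-\xi^\star,y_{p_{j+1}}-\xi^\star)+\varepsilon\omega_j\psi(y_{p_j},y_{p_{j+1}})\big].$$
Each component outside the cycle receives a term $\frac12\|y_p\|^2$, as before. These components decay exponentially in the mean field and stay at zero in (1), so we again omit them. If $X(\xi^\star)=0$, all the gradients vanish at $\mathbf 1\otimes\xi^\star$, which gives consistency.

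For $\eta>0$ the Hessian of $\varphi$ is positive definite, and that of $\psi$ is bounded. Let $H$ be the Hessian of $\frac12\|su-tv\|^2$. For small $\varepsilon$, each bracket above is convex, with Hessian between $H-\eta I$ and $H+3\eta I$. As in Appendix C, the condition number is then at most $(4+6\eta)/(4\delta^2-2\eta)$. We fix $\eta\in(0,2\delta^2)$ so small that this is at most $\kappa$.

*Proof of (i).* By (5), the $\varphi$ terms contribute to $c_{p_j}F_{p_j}(y)$ the quantity
$$(Qy)_j=(st+\eta)\big[t(y_{p_j}-y_{p_{j+1}})+s(y_{p_j}-y_{p_{j-1}})\big].$$
The map $Q$ vanishes on $\mathcal D$, and $\langle y,Qy\rangle=(st+\eta)\sum_j\|y_{p_j}-y_{p_{j+1}}\|^2$.

The $\psi$ terms contribute $\varepsilon\Psi(y)$ to $F(y)$, where $\Psi$ is Lipschitz and independent of $\varepsilon$. Since $\nabla\psi(\xi,\xi)=(X(\xi),-X(\xi))$, the choice of $\omega$ gives $\Psi(\mathbf 1\otimes\xi)=-\mathbf 1\otimes X(\xi)$.

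Write $y=\mathbf 1\otimes\xi+w$, with $w$ orthogonal to $\mathcal D$ for $\langle\cdot,\cdot\rangle_c$. The form $\langle w,Qw\rangle$ is positive definite on such vectors. Hence, for small $\varepsilon$, there is $\mu>0$ such that
$$\|F(y)+\varepsilon\mathbf 1\otimes X(\xi)\|\le C\|w\|_c,\tag{12}$$
$$\langle w,F(y)\rangle_c=\langle w,Qw\rangle+\varepsilon\langle w,\Psi(y)-\Psi(\mathbf 1\otimes\xi)\rangle_c\ge\mu\|w\|_c^2.\tag{13}$$
Inequality (12) gives invariance and the dynamics on $\mathcal D$, and (13) gives global exponential attraction.

*Proof of (ii).* Decompose $x^k=\mathbf 1\otimes\xi^k+w^k$ in the same way. By (7), (8), (12) and (13), there is $\nu>0$ such that, for small $\gamma$,
$$\|w^{k+1}\|_c\le(1-\nu\gamma)\|w^k\|_c+C\gamma\|\boldsymbol e^k\|,\tag{14}$$
$$\|\xi^{k+1}-\xi^k-\gamma\varepsilon X(\xi^k)\|\le C\gamma(\|w^k\|_c+\|\boldsymbol e^k\|).$$
It remains to show that $w^k$ and $\boldsymbol e^k$ are $O(\gamma)$, uniformly in $k$. Exactness means that $\bar E$ vanishes on $\ker\Pi$, so $\|\bar E\boldsymbol g\|\le C\|\Pi\boldsymbol g\|$ for all $\boldsymbol g$. Setting $\boldsymbol g^l=0$ for $l<0$, we have
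$$\boldsymbol e^l=-\gamma\bar E\boldsymbol g^{l-1}-\gamma\sum_{\tau\ge1}E_\tau(\boldsymbol g^{l-\tau}-\boldsymbol g^{l-1}).\tag{15}$$

Suppose that $\|w^l\|_c\le1$ and $\|\boldsymbol e^l\|\le1$ for all $l<k$, as is true for $k=1$. Since $X$ is bounded, (8) and (12) give $\|\Pi\boldsymbol g^l\|\le C$ for $l<k$. By (7) and Lipschitz continuity, $\|\boldsymbol g^l-\boldsymbol g^{l-1}\|\le C$ for $l<k$; for $l=0$ this holds because $\boldsymbol g^0=\nabla\boldsymbol f(0)$ is fixed. Then (15) yields
$$\|\boldsymbol e^l\|\le C\gamma\big(1+\textstyle\sum_\tau\tau\sigma^\tau\big)\qquad\forall l\le k,$$
and (14), with $w^0=0$, yields $\|w^k\|_c\le C\gamma$. None of these constants depends on $k$ or $\gamma$. For small $\gamma$ both bounds are at most $1$, which closes the induction. $\blacksquare$

### F. Proofs of Corollary 1 and Proposition 2

By Theorems 1 and 2, a method is safe if and only if $\delta=0$. Statement (i) follows from (4). Statement (ii) follows from (3), applied to the new weights $(\Gamma_{i,p}\pi_{i,p})$.

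For (iii), a forest always has $\delta=0$. Otherwise, take a cycle and any weights. If the identity in (i) holds on this cycle, replace row $i_1$ of $W_{p_1}$ by its average with the same row of the identity matrix. This doubles $\pi_{i_1,p_1}/\pi_{i_m,p_1}$ and leaves the other Perron vectors unchanged, so the identity fails. $\blacksquare$

For Proposition 2 we use the Markov chain tree theorem [20]. It states that $\pi_{i,p}$ is proportional to the sum, over the spanning trees oriented toward $i$, of the products of their $N_p-1$ transition probabilities. For a doubly stochastic matrix this sum does not depend on $i$, and the perturbation changes it by a factor between $\mathrm e^{-(n-1)\rho}$ and $\mathrm e^{(n-1)\rho}$. So we can choose $c_p$ such that every $c_p\pi_{i,p}$ lies between the two values
$$\mathrm e^{\pm(n-1)\rho}/\cosh((n-1)\rho)=1\pm\tanh((n-1)\rho).\qquad\blacksquare$$
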